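\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,ruled,linesnumbered]{algorithm2e}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{cor}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\qcm}{\mathcal{M}}
\newcommand{\beq}{\mathbf{EQ}}
\newcommand{\bec}{\mathbf{EC}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\prim}{\operatorname{prime}}
\newcommand{\test}{\operatorname{test}}
\newcommand{\res}[1]{\Gamma{\downarrow}_{#1}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{A Tur\'an Law for the Smallest Prime Subnetworks of Scenarios in Binary Qualitative Calculi}
\author{Claude}
\date{Autonomous unpublished manuscript}

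\begin{abstract}
A scenario in a qualitative calculus gives the basic relation between every two of $n$ objects. Some of these constraints may follow from others, so it is enough to keep a \emph{prime subnetwork}, that is, an equivalent subset without redundant constraints. How many constraints must be kept in the worst case, and how many relations must be evaluated to find them?

In this paper, we answer both questions, up to an almost linear additive term, for every calculus with finitely many binary basic relations. We attach to the calculus an \emph{index} $r\in\{1,2,\dots,\infty\}$ and consider three quantities in the worst case over consistent scenarios: the number of non-redundant constraints, the size of a smallest prime subnetwork, and the expected number of relations that a best randomised strategy evaluates to determine an unknown scenario. All three lie between the Tur\'an number $t_r(n)\approx(1-1/r)n^2/2$ and $t_r(n)+n^{1+o(1)}$. Every index occurs, for no finite index can the error term be replaced by $O(n)$, and the law fails for ternary calculi. If path-consistent scenarios are consistent, the index can be computed from the composition table. As an application, every finite binary refinement of RCC8 on discs has scenarios with $\lfloor n^2/4\rfloor$ non-redundant constraints.
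\end{abstract}

\end{frontmatter}

\section{Introduction}

Qualitative reasoning describes a configuration of spatial or temporal objects by naming, for each two of them, one relation from a finite list. Such a list is a \emph{qualitative calculus} \cite{LigozatR04}. The Point Algebra (PA), Interval Algebra (IA), Cardinal Relation Algebra (CRA), Rectangle Algebra (RA) and the topological calculi RCC5 and RCC8 are the familiar examples, and many more are in use \cite{Dylla17}. A complete description of $n$ objects, called a \emph{scenario}, has $\binom n2$ constraints. Each has to be stored, and each may cost a geometric computation.

Often far fewer constraints determine the rest. For topological relations, Egenhofer and Sharma \cite{EgenhoferS93} noted that the number needed ranges from $n-1$ to $\binom n2$. Li, Long, Liu, Duckham and Both \cite{Li15} called an equivalent subset without redundant constraints a \emph{prime subnetwork}. They considered networks over a distributive subalgebra of RCC5 or RCC8 in which no two variables are forced to be equal. For these they proved that the prime subnetwork is unique and equals the \emph{core}, the set of non-redundant constraints. On geographic data they found its size to be roughly linear. They also noted that their theorem fails for IA, and left the extension to other calculi open.

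In this paper, we determine the worst-case effect of removing redundant constraints from scenarios, for all binary calculi at once. Among consistent scenarios on $n$ variables, let $\core(n)$ be the largest size of a core and $\prim(n)$ the largest size of a smallest prime subnetwork. Let $\test(n)$ be the worst-case expected number of relations that a best randomised strategy evaluates to determine an unknown scenario. We show that each calculus has an \emph{index} $r\in\{1,2,\dots,\infty\}$ such that
\begin{equation}\label{eq:law}
t_r(n)\le\core(n)\le\prim(n)\le\test(n)\le t_r(n)+n^{1+o(1)},
\end{equation}
where $t_r(n)$ is the largest number of edges in an $r$-partite graph on $n$ vertices (Theorem~\ref{thm:main}). We assume nothing about the domain, the composition table or the complexity of reasoning.

Thus the fraction of constraints that must be kept in the worst case tends to one of the numbers $0,\frac12,\frac23,\frac34,\dots,1$. Moreover, no term such as $n^{4/3}$ or $n^{3/2}$ can appear, either as the leading term or as the second one. The last inequality in \eqref{eq:law} is the substance of the result. It counts evaluated relations only, and we claim no polynomial bound on the remaining computation.

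We also show that the statement has little room for improvement. For every finite $r$ there is a calculus of index $r$ whose error term is $\Omega(n\log n/\log\log n)$ for infinitely many $n$, and a calculus with ternary relations can need $\Theta(n^{3/2})$ constraints.

\subsection{Motivation}

The law \eqref{eq:law} bears on three questions suggested by \cite{Li15}.

The first is what remains, in an arbitrary calculus, of the equality between the core and the prime subnetwork. It can fail for a particular scenario. By \eqref{eq:law}, the two worst-case sizes always agree up to $n^{1+o(1)}$.

The second is whether one must compute the whole scenario before simplifying it. The polygons in the experiments of \cite{Li15} have up to hundreds of thousands of vertices, so evaluating a relation is expensive. By \eqref{eq:law}, the worst-case number of relations that must be evaluated exceeds the worst-case number that must be stored by at most $n^{1+o(1)}$.

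The third is whether the linear size seen in experiments can be turned into a guarantee by enriching the calculus. For axis-parallel rectangles it can: RA refines RCC8 on them and has index $1$. We show that for discs it cannot, whatever finite set of binary relations is added (Corollary~\ref{cor:discs}).

\medskip
Section~2 fixes notation, and Section~3 defines the index and proves the easy inequalities. Section~4 proves the upper bound. Section~5 discusses related works and the origin of the methods, Section~6 treats particular calculi, and Section~7 concludes.

\section{Qualitative Calculi and Tur\'an Numbers}

\subsection{Calculi and Scenarios}

A \emph{qualitative calculus} $\qcm$ on a domain $U$ is a partition of $U\times U$ into finitely many \emph{basic relations}. One of them is the identity $\beq$, and the converse of each is again basic. We write $k$ for their number and assume $|U|\ge2$. A \emph{constraint} $(x\,\alpha\,y)$ requires the values of the variables $x,y$ to stand in the basic relation $\alpha$. We identify it with $(y\,\alpha^{-1}x)$. A set of constraints is \emph{consistent} if it has a solution in $U$, and it \emph{entails} the constraints that hold in all its solutions. Solutions need not be injective.

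A \emph{scenario} $\Gamma$ on a set $V$ of variables has exactly one constraint for each two distinct variables. We write $\Gamma(x,y)$ for the relation from $x$ to $y$, put $\Gamma(x,x)=\beq$, and write $\res X$ for the restriction to $X\subseteq V$. Subsets of $\Gamma$ are regarded as graphs on $V$. A scenario is \emph{path-consistent} if all its restrictions to three variables are consistent, which can be read off the composition table.

Logarithms are to base $2$, and implicit constants may depend on $\qcm$.

\subsection{Tur\'an Numbers}

Let $K_s(\ell)$ be the complete $s$-partite graph with $\ell$ vertices in each part, and let $K_s=K_s(1)$. Let $t_r(n)$ be the largest number of edges in an $r$-partite graph on $n$ vertices. So $t_1(n)=0$, and we put $t_\infty(n)=\binom n2$. For finite $r$,
\[
t_r(n)=(1-1/r)\,n^2/2-O(1),\qquad t_r(n)-t_r(n-1)=\lfloor(1-1/r)n\rfloor .
\]
Apart from Ramsey's theorem, we use one result from the literature. It is obtained by applying the removal lemma for cliques and then the Erd\H{o}s--Simonovits stability theorem.

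\begin{proposition}[from \cite{ConlonF13,Furedi15}]\label{prop:stab}
For all $r\ge2$ and $\theta>0$ there is $\xi_0>0$ such that the following holds for all large $m$. If a graph has $m$ vertices, at least $(1-1/r)m^2/2$ edges and at most $\xi_0m^{r+1}$ copies of $K_{r+1}$, then its vertices can be split into $r$ parts with at most $\theta m^2$ edges inside the parts.
\end{proposition}

We measure progress by the harmonic number $h(x)=1+\frac12+\dots+\frac1x$, with $h(0)=0$. Deleting a fraction $p$ of a nonempty finite set $X$ lowers $h(|X|)$ by at least $p$.

\section{Prime Subnetworks and the Index}

\begin{definition}[\cite{Li15}]
A constraint is \emph{redundant} in a set of constraints if the other members of the set entail it. The \emph{core} of $\Gamma$ consists of its non-redundant constraints. A \emph{prime subnetwork} of $\Gamma$ is a subset that entails all of $\Gamma$ and has no redundant member.
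\end{definition}

Now suppose that a consistent scenario $\Gamma$ is unknown. A \emph{test} of a pair $x,y$ reveals $\Gamma(x,y)$. The pair is \emph{closed} if its constraint is entailed by the constraints tested so far, and \emph{open} otherwise. A \emph{strategy} chooses tests adaptively, possibly at random, until all pairs are closed. In particular, it never errs.

\begin{definition}
Let $\Gamma$ range over the consistent scenarios on $n$ variables. Then $\core(n)$ is the maximum size of the core of $\Gamma$, and $\prim(n)$ is the maximum size of a smallest prime subnetwork of $\Gamma$. The number $\test(n)$ is the minimum, over strategies, of the maximum expected number of tests.
\end{definition}

\begin{definition}
The \emph{index} of $\qcm$ is the supremum of the integers $s\ge1$ such that, for every $\ell$, the core of some consistent scenario contains $K_s(\ell)$.
\end{definition}

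\begin{proposition}\label{prop:easy}
If $\qcm$ has index $r$, then
\[
t_r(n)\le\core(n)\le\prim(n)\le\test(n)\le\tbinom n2 .
\]
\end{proposition}
\begin{proof}
A constraint is in the core iff some assignment violates it and no other constraint. It therefore stays in the core of every restriction that contains it. Restricting a scenario whose core contains $K_r(n)$, or $K_n$ if $r=\infty$, gives the first inequality. Every prime subnetwork contains the core, and the constraints tested by a strategy contain a prime subnetwork. Finally, one may test all pairs.
\end{proof}

\begin{example}
RCC5 and RCC8 have index $\infty$. In the scenario of pairwise disjoint regions, any one constraint can be violated by giving its two variables the same region.

PA, IA, CRA and RA have index $1$. Sort the coordinates of the objects on each axis, and keep the constraints between the owners of consecutive coordinates. These $O(n)$ constraints entail the scenario.
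\end{example}

\begin{example}\label{ex:lines}
Let $U$ consist of the points and the non-vertical lines of the plane. Compare two points lexicographically, and two lines by slope and then intercept. For a point and a line, record whether the point is above, on or below the line. Sorting gives $\prim(n)\le t_2(n)+n$.

Take $\ell$ increasing points which all lie above $\ell$ increasing lines. For any $i,j$, this scenario is solved by the points $(u-i,(u-i)^2)$ and the lines $y=2(v-j)x-(v-j)^2-1$, where $1\le u,v\le\ell$. Raising the $j$th line by $1$ changes only its relation to the $i$th point. Hence the index is $2$.
\end{example}

For infinite index, Proposition~\ref{prop:easy} already gives \eqref{eq:law}. We turn to the other case.

\section{Calculi of Finite Index}

In this section $\qcm$ has finite index $r$. We fix $\ell$ such that
\begin{equation}\label{eq:ell}
\text{no consistent scenario has $K_{r+1}(\ell)$ in its core,}
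\end{equation}
and we let $\Gamma$ be an unknown consistent scenario on a set $V$ of $n$ variables.

Our strategy first splits the variables into $r$ parts, with few open pairs inside the parts (Section~4.1). We can afford to test all pairs between different parts. The difficulty is to close the pairs inside a part with almost linearly many tests. Section~4.2 gives an inference rule for such pairs. Sections~4.3 and~4.4 give an algorithm that either succeeds with this rule or finds a small set of variables obstructing it. In Section~4.5 we show that each obstruction saves linearly many tests between the parts, which pays for the harm it has done.

\subsection{Splitting the Variables into $r$ Parts}

\begin{lemma}\label{lem:split}
Fix $r\ge2$, $\gamma>0$ and a sufficiently large $m_0$. There is a randomised procedure that ends with a set $S\subseteq V$, of size $m$ say, containing both ends of every open pair. Either $m\le m_0$, or the procedure also gives a partition $V_1,\dots,V_r$ of $S$ such that
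\begin{itemize}
\item[(i)] every part has at least $m/(2r)$ variables, and
\item[(ii)] every variable lies in at most $\gamma m$ open pairs inside its own part.
\end{itemize}
The number of tests is at most $t_r(n)-t_r(m)+X$, where $\Ex X=O(n\log n)$.
\end{lemma}
\begin{proof}
Let $\theta=\min\{\gamma^r/2,\,1/(8r^2)\}$, take $\xi_0$ from Proposition~\ref{prop:stab}, and let $\xi=2^{-r}\min\{\xi_0,\gamma^r/2\}$. Start with $S=V$, and let $H$ always be the graph of open pairs. We work in epochs. If $\bar m$ is the size of $S$ when an epoch begins, the next epoch begins as soon as $|S|\le\bar m/2$. Let $Y$ be the set of variables lying in at least $\xi\bar m^r$ copies of $K_{r+1}$ in $H$. Repeatedly apply the first applicable rule.
\begin{enumerate}
\item If $|S|\le m_0$, stop.
\item If some $x\in S$ has degree at most $t_r(|S|)-t_r(|S|-1)$ in $H$, test its open pairs and remove it from $S$.
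\item If $Y=\varnothing$, stop.
\item Draw independent uniform variables $x_{0,j}\in Y$ and $x_{i,j}\in S$ for $1\le i\le r$ and $1\le j\le\ell$. Test all pairs in $S$ with an end among them.
\end{enumerate}
Rule~2 uses at most $t_r(n)-t_r(m)$ tests in total.

To bound the use of Rule~4, let $J$ be the set of open pairs with an end in $Y$, and let $\Phi=h(|J|)+|H|/\bar m^2$. During an epoch, $H$, $Y$ and $J$ only shrink, and $\Phi=O(\log\bar m)$. We claim that Rule~4 lowers $\Phi$ by a positive constant in expectation.

The tests at $x_{0,1}$ close an expected fraction at least $1/|Y|$ of $J$. So we may assume that $|Y|$ exceeds a large constant. At least a fraction $\xi$ of the tuples in $Y\times S^r$ span a $K_{r+1}$ in $H$. Applying Jensen's inequality in each coordinate, we find that with probability at least $\xi^{\ell^{r+1}}$ all pairs $x_{i,j},x_{i',j'}$ with $i\ne i'$ are open. Since $Y$ is large, with probability at least $\frac12\xi^{\ell^{r+1}}$ the sampled variables are also distinct. In that case \eqref{eq:ell} shows that one of these open pairs is redundant in the restriction of $\Gamma$ to the sample.

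Hence there are a constant $\zeta>0$ and two fixed positions in the sample with the following property. With probability at least $\zeta$, the variables in these positions form an open pair that is closed by the tests at the \emph{other} positions. These two variables are independent of the others. So those tests close, in expectation, at least $\zeta|Y||S|/2\ge\zeta|J|/2$ pairs of $J$ if one of the positions has $i=0$. Otherwise they close at least $\zeta|S|^2/2\ge\zeta\bar m^2/8$ pairs of $H$. This proves the claim.

An epoch thus applies Rule~4 an expected $O(\log\bar m)$ times, at $O(\bar m)$ tests each. The sum over all epochs is $O(n\log n)$.

Suppose finally that Rule~3 stops the procedure. Then all degrees in $H$ exceed $(1-1/r)m$, and $H$ has at most $\xi_0m^{r+1}$ copies of $K_{r+1}$. Choose an $r$-partition of $S$ with the fewest edges inside the parts. By Proposition~\ref{prop:stab} there are at most $\theta m^2$ such edges. The number of pairs between different parts is
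\[
(1-1/r)m^2/2-\tfrac12\textstyle\sum_i(|V_i|-m/r)^2,
\]
and at least $(1-1/r)m^2/2-\theta m^2$ of them are edges. This gives (i), and shows that at most $\theta m^2$ of these pairs are non-edges. If $x$ had more than $\gamma m$ neighbours in its own part, then by the choice of the partition it would have more than $\gamma m$ in every part. It would lie in at least $(\gamma^r-\theta)m^r\ge\xi\bar m^r$ copies of $K_{r+1}$, contrary to $Y=\varnothing$. This gives (ii).
\end{proof}

For $r=1$ we skip this procedure and put $S=V_1=V$ and $m=n$. From now on $m$ is large. A pair or constraint is called \emph{cross} if its ends lie in different parts.

\subsection{Framed Pairs}

Fix a part $V_i$. A \emph{base} for $V_i$ is a set $W$ consisting of $\ell$ variables from each other part. We call $W$ \emph{rigid} for a set $F\subseteq V_i$ if, for some $Z\subseteq F$ with $|Z|=2\ell$, a cross constraint is redundant in $\res{Z\cup W}$. For $r=1$ the only base is empty, and it is never rigid.

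\begin{definition}
A pair $(a_0,b_0)\in V_i\times V_i$ is \emph{framed by $F$ over $W$ with label $\alpha$} if there are $a_u,b_u\in F$, for $1\le|u|\le\ell$, such that, with $u,v$ ranging from $-\ell$ to $\ell$,
\begin{itemize}
\item $\Gamma(a_u,a_v)$ is the same for all $u<v$, and so is $\Gamma(b_u,b_v)$;
\item for each $w\in W$, neither $\Gamma(a_u,w)$ nor $\Gamma(b_u,w)$ depends on $u$; and
\item $\Gamma(a_u,b_v)=\alpha$ whenever $(u,v)\ne(0,0)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:frame}
Suppose $(a_0,b_0)$ is framed by $F$ over $W$ with label $\alpha$, and $W$ is not rigid for $F$. Then the constraints of $\res{F\cup W\cup\{a_0,b_0\}}$ with an end in $F\cup W$ entail $(a_0\,\alpha\,b_0)$. In particular, $\Gamma(a_0,b_0)=\alpha$.
\end{lemma}
\begin{proof}
Let $\psi$ be a solution of these constraints. If $\Gamma(a_0,a_1)=\beq$, the conclusion follows from $(a_1\,\alpha\,b_0)$, and the case $\Gamma(b_0,b_1)=\beq$ is symmetric. If $\alpha=\beq$, then $\psi(a_0)=\psi(b_1)=\psi(a_1)=\psi(b_0)$.

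In the remaining case, $Z=\{a_1,\dots,a_\ell,b_1,\dots,b_\ell\}$ has $2\ell$ elements. Suppose $\psi$ violates $(a_0\,\alpha\,b_0)$. Given $1\le u_0,v_0\le\ell$, assign values to $Z\cup W$ by
\[
a_u\mapsto\psi(a_{u-u_0}),\qquad b_v\mapsto\psi(b_{v-v_0}),\qquad w\mapsto\psi(w).
\]
This violates $(a_{u_0}\,\alpha\,b_{v_0})$ and no other constraint of $\res{Z\cup W}$. So the core of $\res{Z\cup W}$ contains all constraints between the two halves of $Z$. It also contains all cross constraints, since $W$ is not rigid. Together these form a $K_{r+1}(\ell)$, contrary to \eqref{eq:ell}.
\end{proof}

Write an ordered pair of variables as $e=(a(e),b(e))$. For two such pairs, write
\[
e\to_\alpha f\quad\text{if}\quad\Gamma(a(e),b(f))=\alpha .
\]
A sequence $e_1,\dots,e_q$ is an \emph{$\alpha$-clique} if $e_u\to_\alpha e_v$ for all $u\ne v$. Repetitions are allowed, and the definition says nothing about $u=v$.

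\begin{lemma}\label{lem:ramsey}
There is $q\ge2$, depending only on $\qcm$, with the following property. For every base $W$ and every $\alpha$-clique of $q$ pairs in $V_i$, one of the pairs is framed over $W$, with label $\alpha$, by the set of ends of the others.
\end{lemma}
\begin{proof}
A pair can be related to $W$ in boundedly many ways. By the pigeonhole principle and Ramsey's theorem, for large $q$ the clique has a subsequence $(x_j,y_j)$, $-2\ell\le j\le2\ell$, whose members are all related to $W$ in the same way, and in which $\Gamma(x_j,x_{j'})$ and $\Gamma(y_j,y_{j'})$ are each constant for $j<j'$. Put $b_u=y_u$ for $|u|\le\ell$. Put $a_0=x_0$ and $a_{\pm u}=x_{\pm(\ell+u)}$ for $1\le u\le\ell$. The only index $j$ used on both sides is $0$, so $(x_0,y_0)$ is framed.
\end{proof}

Fix this $q$. We shall use a nonempty list of bases for $V_i$, called the \emph{pool}, and test in advance all pairs in $S$ with an end in one of its bases. We say that $F$ \emph{serves} a pair if it frames the pair over at least a fraction $1/q$ of the pool. We call $F$ \emph{bad} if at least a fraction $1/q$ of the pool is rigid for $F$.

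\begin{cor}\label{cor:serve}
\begin{itemize}
\item[(a)] If $F$ serves $(a,b)$ and is not bad, then $(a,b)$ is closed once all pairs between $F$ and $F\cup\{a,b\}$ have been tested.
\item[(b)] In an $\alpha$-clique of $q$ pairs, some pair is served by the ends of the others.
\item[(c)] If an $\alpha$-clique of $q$ pairs has $\Gamma(a(e),b(e))\ne\alpha$ for each member $e$, then its set of ends is bad.
\end{itemize}
\end{cor}
\begin{proof}
In (a), the pair is framed over a base of the pool that is not rigid, so Lemma~\ref{lem:frame} applies. For (b), apply Lemma~\ref{lem:ramsey} to each base of the pool and take the pair chosen most often. In (c), Lemmas~\ref{lem:frame} and~\ref{lem:ramsey} show that every base is rigid.
\end{proof}

\subsection{Balanced Sets of Pairs}

Let $0<\varepsilon\le1$. A nonempty set $H\subseteq A\times B$ is \emph{balanced} if
\[
\frac{|H\cap(A'\times B')|}{|H|}\le\left(\frac{|A'|+|B'|}{|A|+|B|}\right)^{1+\varepsilon}
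\qquad\text{for all }A'\subseteq A,\ B'\subseteq B .
\]
The next lemma says, roughly, that on a balanced set the relations $\to_\alpha$ cannot all behave like strict partial orders. If they did, sorting by one of them would cut a large portion of $H$ into small pieces with disjoint ends.

\begin{lemma}\label{lem:balanced}
There is $\eta\in(0,1)$, depending only on $k,q,\varepsilon$ and satisfying $\log(1/\eta)=O(\varepsilon^{-k})$, with the following property. If $H$ is balanced and pairs are drawn from it uniformly and independently, then for some basic relation $\alpha$
\begin{itemize}
\item[(a)] $\Pr[e\to_\alpha f,\ f\to_\alpha g,\ e\not\to_\alpha g]\ge\eta$, or
\item[(b)] $\Pr[e_1,\dots,e_q\text{ is an $\alpha$-clique}]\ge\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mu$ be the uniform probability measure on $H$, and put
\[
c_j=2^{-(11/\varepsilon)^j}\ \ (0\le j\le k),\qquad y=c_k^2/k,\qquad\eta=q^{-2}(yc_k/4)^q .
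\]
Suppose that (a) and (b) fail for every $\alpha$.

\emph{Step 1: choosing a relation.} Call $T\subseteq H$ \emph{$\alpha$-thin} if $\Pr[e,f\in T,\ e\to_\alpha f]<y$. Subsets of $\alpha$-thin sets are $\alpha$-thin. These probabilities sum over $\alpha$ to $\mu(T)^2$, so no set of measure at least $c_k$ is thin for all $k$ relations.

Take the largest $j$ for which some $E\subseteq H$ with $\mu(E)\ge c_j$ is thin for $j$ different relations. Then $0\le j<k$. Let $\alpha$ be a relation other than these $j$, and drop $\alpha$ from the notation. With $c=c_j\le1/2$, the maximality of $j$ gives
\begin{equation}\label{eq:thin}
\mu(T)<c^{11/\varepsilon}\quad\text{for every thin }T\subseteq E .
\end{equation}

\emph{Step 2: sorting.} For $g\in H$, let $D(g)=\{f\in H:f\to g\}$ and $d(g)=\mu(D(g))$. Both depend only on $b(g)$. Call $e\to g$ \emph{backward} if $d(e)\ge d(g)$, and let $T_g$ be the set of all such $e$. Put $\tau_g=\Pr_{e,f}[f\to e,\ e\to g,\ f\not\to g]$. For $e\in T_g$ we have
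\[
\mu(T_g\setminus D(e))\le\mu(D(g)\setminus D(e))\le\mu(D(e)\setminus D(g)).
\]
Integrating over $e\in T_g$ gives $\Pr[e,f\in T_g,\ f\not\to e]\le\tau_g$. The probability in (b) is therefore at least $\mu(T_g)^q-q(q-1)\tau_g$. Since (a) and (b) fail, averaging over $g$ gives $\Ex\,\mu(T_g)^q<q^2\eta$. By Jensen's inequality,
\begin{equation}\label{eq:back}
\Pr[e\to g\text{ and this is backward}]=\Ex\,\mu(T_g)<yc_k/4\le yc/4 .
\end{equation}

\emph{Step 3: cutting.} Let $\delta=c^{7/\varepsilon}$. By \eqref{eq:back}, a subset of $E$ on which $d$ is constant is thin, so by \eqref{eq:thin} its measure is less than $\delta$. Go through the values of $d$ in increasing order, and close a group as soon as its measure reaches $\delta$. This splits $E$ into sets $E_1,\dots,E_s$, with $s\le2/\delta$ and $\mu(E_u)\le2\delta$, such that all values of $d$ on $E_u$ are smaller than those on $E_{u+1}$. The sets $B_u=\{b(e):e\in E_u\}$ are therefore disjoint.

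Say that $a\in A$ is \emph{attached} to $u$ if $\mu\{g\in E_u:\Gamma(a,b(g))=\alpha\}\ge y$. Let $A_u$ consist of those $a$ that are attached to $u$ and to no smaller index. These sets are disjoint too. A pair $e\in E_u$ can miss $A_u\times B_u$ in two ways.

First, $a(e)$ may not be attached to $u$. For each $u$ these pairs form a thin set. By \eqref{eq:thin} their total measure is at most $sc^{11/\varepsilon}\le2c^4\le c/4$.

Second, $a(e)$ may be attached to a smaller index. Then $e\to g$ holds and is backward for a set of $g$ of measure at least $y$. By \eqref{eq:back} such $e$ have total measure at most $c/4$.

The numbers $\mu_u=\mu(E_u\cap(A_u\times B_u))$ thus sum to at least $c/2$. On the other hand, let $\theta_u=(|A_u|+|B_u|)/(|A|+|B|)$, so that $\sum_u\theta_u\le1$. We have $\mu_u\le\theta_u^{1+\varepsilon}$ by balance, and $\mu_u\le2\delta\le c^{6/\varepsilon}$. Hence
\[
\mu_u=\mu_u^{1/(1+\varepsilon)}\mu_u^{\varepsilon/(1+\varepsilon)}\le\theta_uc^{6/(1+\varepsilon)}\le\theta_uc^3\le\theta_uc/4 .
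\]
So the sum is at most $c/4$, a contradiction.
\end{proof}

\subsection{An Algorithm for the Pairs inside a Part}

Put $\varepsilon=(\log m)^{-1/(k+1)}$. Algorithm~\ref{alg} uses both alternatives of Lemma~\ref{lem:balanced}. In case (b), a random sample serves many pairs. In case (a), a random \emph{pivot} passes many pairs to a recursive call. An abort ends the whole computation, including all enclosing calls. The tests in each iteration, together with those at the pool, suffice to decide whether $F$ is bad and which pairs of $H'$ it serves.

\begin{algorithm}[htb]
\caption{$\textsc{Cover}(A,B,\Pi)$}\label{alg}
\KwIn{Sets $A,B\subseteq V_i$ and a list $\Pi$ of pivots $(a,b,\alpha)$, initially empty.}
\If{$|\Pi|=kq$}{abort with the set of ends of $q$ pivots that have the same $\alpha$\;}
$H\leftarrow A\times B$\;
\While{$H\ne\varnothing$}{
choose nonempty $A'\subseteq A$, $B'\subseteq B$ maximising $|H\cap(A'\times B')|/(|A'|+|B'|)^{1+\varepsilon}$\;
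$H'\leftarrow H\cap(A'\times B')$\;
draw $e_1,\dots,e_q\in H'$ uniformly and independently, and let $F$ be their set of ends\;
test all pairs between $F$ and $A'\cup B'$\;
\lIf{$F$ is bad}{abort with $F$}
delete from $H$ the pairs of $H'$ served by $F$\;
$a\leftarrow a(e_1)$ and $b\leftarrow b(e_2)$\;
\For{each basic relation $\alpha\ne\Gamma(a,b)$}{
$A_\alpha\leftarrow\{x\in A':\Gamma(x,b)=\alpha\}$\;
$B_\alpha\leftarrow\{x\in B':\Gamma(a,x)=\alpha\}$\;
call $\textsc{Cover}(A_\alpha,B_\alpha,\Pi\text{ followed by }(a,b,\alpha))$\;
delete $A_\alpha\times B_\alpha$ from $H$\;
}
}
\end{algorithm}

The \emph{work} of a call is the sum of $|A'|+|B'|$ over all iterations of the while loop, including those in recursive calls. The number of tests is at most $2q$ times the work.

\begin{lemma}\label{lem:cover}
A call of Algorithm~\ref{alg} with empty $\Pi$ either closes all pairs in $A\times B$, or aborts with a bad set of at most $2q$ variables from $A\cup B$. Its expected work is at most $(|A|+|B|)G(m)$, where $G(m)=2^{C(\log m)^{k/(k+1)}}$ and $C$ depends only on $\qcm$.
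\end{lemma}
\begin{proof}
By Corollary~\ref{cor:serve}(a), only closed pairs are deleted. If $(a,b,\alpha)$ precedes $(a',b',\alpha)$ in $\Pi$, then $\Gamma(a',b)=\Gamma(a,b')=\alpha$ by the definition of $A_\alpha$ and $B_\alpha$. Also $\Gamma(a,b)\ne\alpha$ for every pivot. So Corollary~\ref{cor:serve}(c) shows that an abort caused by $|\Pi|=kq$ returns a bad set as well.

Let $\lambda=(q/\eta)\,h(m^2)$. We prove by induction on $j$ that a call with $|\Pi|=kq-j$ and $|A|+|B|=N$ has expected work at most $(2\lambda)^jN^{1+\varepsilon}$. For $j=0$ there is no work. Let $j\ge1$, and regard an abort as deleting all of $H$.

Consider one iteration, condition on the past, and put $N'=|A'|+|B'|$. The sets $A_\alpha$ are disjoint, and so are the sets $B_\alpha$. By induction, the expected work of the iteration, including its recursive calls, is at most
\[
N'+(2\lambda)^{j-1}(N')^{1+\varepsilon}\le2(2\lambda)^{j-1}(N')^{1+\varepsilon}.
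\]

By the choice of $A'$ and $B'$, the set $H'\subseteq A'\times B'$ is balanced, and $|H'|/|H|\ge(N'/N)^{1+\varepsilon}$. Let $f\in H'$ be uniform and independent of the sample. In case (a) of Lemma~\ref{lem:balanced}, with probability at least $\eta$ we have $e_1\to_\alpha f\to_\alpha e_2$ and $e_1\not\to_\alpha e_2$. This says that $\alpha\ne\Gamma(a,b)$ and $f\in A_\alpha\times B_\alpha$. In case (b), Corollary~\ref{cor:serve}(b) and the symmetry of $f,e_1,\dots,e_{q-1}$ show that $F$ serves $f$ with probability at least $\eta/q$.

In both cases $h(|H|)$ drops in expectation by at least $(\eta/q)(N'/N)^{1+\varepsilon}$. It starts at no more than $h(m^2)$. Hence the expected sum of $(N')^{1+\varepsilon}$ over the iterations of this call is at most $\lambda N^{1+\varepsilon}$, which completes the induction.

Finally, $N\le2m$, and both $\varepsilon\log m$ and $\log\lambda$ are $O((\log m)^{k/(k+1)})$. So $(2\lambda)^{kq}N^\varepsilon\le G(m)$ for a suitable $C$.
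\end{proof}

\subsection{The Tur\'an Law}

We now combine these tools.

\begin{theorem}\label{thm:main}
Let $\qcm$ be a qualitative calculus with $k$ binary basic relations and index $r$. Then, for $n\ge2$,
\[
t_r(n)\le\core(n)\le\prim(n)\le\test(n)\le t_r(n)+n\cdot2^{O((\log n)^{k/(k+1)})},
\]
where the implicit constant depends only on $\qcm$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:easy}, it remains to prove the last inequality for finite $r$. Put
\[
p=2r\ell,\qquad\gamma=\frac1{6q(2q+1)p^4}.
\]
If $r\ge2$, apply Lemma~\ref{lem:split} with this $\gamma$ and a large $m_0$. If $m\le m_0$, test the remaining $O(1)$ pairs. Otherwise it suffices to close all pairs in $S$ with an expected $t_r(m)+O(m\log m+mG(m)^2)$ further tests. We do so in three steps.

\emph{Step 1: the pools.} For each part, draw a pool of $L=\lceil2q^2(2q+2)\ln m\rceil$ independent uniform bases, and test all pairs in $S$ with an end in one of them. This takes $O(m\log m)$ tests. Call the pools \emph{faithful} if, for every bad set $F$ with $|F|\le2q$, at least a fraction $1/(2q)$ of \emph{all} bases for its part are rigid for $F$. By Hoeffding's inequality, a fixed $F$ violates this with probability at most $\exp(-L/(2q^2))\le m^{-2q-2}$. So the pools are faithful with probability at least $1-m^{-2}$.

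\emph{Step 2: pairs inside the parts.} Divide each part into $O(G(m))$ chunks of size at most $\gamma m/(4qG(m))$. For each two chunks of the same part, possibly equal, run Algorithm~\ref{alg}. If it aborts with a set $F$, test all open pairs inside the part that have an end in $F$. Then \emph{discard} $F$, that is, remove its variables from the chunks for good, and run the algorithm again on what is left of the two chunks.

At the end all pairs inside the parts are closed. Let $s$ be the number of discarded sets. They are nonempty and disjoint, so $s\le m$. For $r=1$ no set is bad, and $s=0$. There are $O(G(m)^2)+s$ runs. By Lemma~\ref{lem:cover}, each makes at most $\gamma m$ tests in expectation, given the past. By Lemma~\ref{lem:split}(ii), each discarded set costs at most $2q\gamma m$ further tests. The expected number of tests in this step is therefore at most
\begin{equation}\label{eq:cost}
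O(mG(m)^2)+(2q+1)\gamma m\,\Ex s=O(mG(m)^2)+\frac{m\,\Ex s}{6qp^4}.
\end{equation}

\emph{Step 3: cross pairs.} Go through the cross pairs in uniformly random order, testing a pair if it is still open and skipping it otherwise. There are at most $t_r(m)$ cross pairs. We show that the skipped ones pay for the last term of \eqref{eq:cost}.

Call a cross pair \emph{soft} if its constraint is redundant in some restriction of $\Gamma$ to at most $p$ variables of $S$. All pairs inside the parts are already closed. So a soft pair is skipped whenever it comes last among the cross pairs of that restriction, which has probability at least $1/p^2$.

Let $z$ be the number of soft pairs, and $z_F$ the number with an end in $F$. Suppose the pools are faithful and $F$ is discarded. A uniform base $W$ is rigid for $F$ with probability at least $1/(2q)$. Since $(r+1)\ell\le p$, there is then a soft pair between $F$ and $W$, or one inside $W$. By Lemma~\ref{lem:split}(i), $W$ contains a given variable with probability at most $p/m$, and a given cross pair with probability at most $p^2/m^2$. Hence
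\[
\frac1{2q}\le\frac{z_F\,p}{m}+\frac{z\,p^2}{m^2}.
\]
Sum this over the discarded sets. Since $\sum_Fz_F\le2z$ and $s\le m$, we get $s/(2q)\le3p^2z/m$. So, given Steps~1 and~2 with faithful pools, the expected number of skipped pairs is at least $z/p^2\ge sm/(6qp^4)$.

Unfaithful pools contribute at most $m\cdot m^{-2}$ to $\Ex s$. The expected number of tests in Step~3 is thus at most
\[
t_r(m)-\frac{m\,\Ex s}{6qp^4}+1 .
\]
Adding \eqref{eq:cost} and the cost of Step~1 gives the required bound.
\end{proof}

The restriction to binary relations cannot be dropped. In a \emph{ternary} calculus, the basic relations partition $U^3$, and a scenario names one of them for each triple of variables.

\begin{example}\label{ex:ternary}
Choose $T\subseteq\mathbb N^3$ such that every ternary relation on every set $\{1,\dots,d\}$ is induced by $T$, up to translation, on some interval. Let $U=\mathbb N^2$. The basic relation of a triple records the relative order of its six coordinates, and whether it has the form $((x,y),(y,z),(z,x))$ with $(x,y,z)\in T$.

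In the scenario of all $d^2$ pairs over an interval of length $d$, the $d^3$ constraints that refer to $T$ can each be changed alone. Conversely, in any consistent scenario, $O(n)$ constraints fix the order of all coordinates. One more constraint then suffices for each closed walk of length three in a digraph with at most $n$ arcs, and there are at most $n^{3/2}$ such walks. Thus $\prim(n)=\Theta(n^{3/2})$.
\end{example}

\section{Related Works}

The closest earlier work is \cite{Li15}, from which we take the notions of core and prime subnetwork. Wallgr\"un \cite{Wallgrun12} gave heuristics for removing redundant topological constraints, and Sioutis, Li and Condotta \cite{Sioutis15} gave faster methods for large networks. These works simplify a given network.

Lagerkvist, Groven and Eriksson \cite{Lagerkvist26} recently classified the non-redundancy, in the sense of \cite{Bessiere20}, of individual relations of IA, RCC5 and RCC8. That parameter is the largest size of any prime network over a relation, with no requirement that the network determine a scenario. It is quadratic for most relations of IA, although IA has index $1$. Theorem~\ref{thm:main} concerns complete descriptions, as used in the experiments of \cite{Li15}, and covers every binary calculus.

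In learning theory, $\prim(n)$ is the teaching dimension \cite{GoldmanK95} of the class of consistent scenarios, and $\test(n)$ is its zero-error query complexity. Mande, Sanyal and Zamaraev \cite{Mande25} studied query complexity for matchings and half graphs, and used a quicksort-type algorithm for the latter.

The constants $1-1/r$ are familiar from the Erd\H{o}s--Stone theorem \cite{ErdosS46} and from the enumeration of hereditary graph classes \cite{Alekseev93,BollobasT97}. In Tur\'an-type problems the error term can have order $n^{3/2}$, as it does when the forbidden graph is $K_2(2)$ or $K_3(2)$. For scenarios it is always almost linear.

Several of our tools are adapted from elsewhere. Inferring many answers from a small sample by symmetry, as in Lemmas~\ref{lem:split} and~\ref{lem:cover}, is the inference dimension method of Kane, Lovett, Moran and Zhang \cite{Kane17}. Our pivots resemble the induction by which Atminas \cite{Atminas17} decomposed bipartite graphs without large induced matchings and co-matchings, which is a setting with two labels. Passing to a subgraph that is densest for the exponent $1+\varepsilon$ is in the spirit of the regularisation of Erd\H{o}s and Simonovits \cite{ErdosS70}. For $r=1$, Lemma~\ref{lem:frame} is a finite analogue of Simon's notion of distality \cite{Simon13}. The arrangement in Proposition~\ref{prop:sharp} below is a standard one from orthogonal range searching; see \cite{Chazelle90,Basit21}.

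\section{The Index of Particular Calculi}

\subsection{Computing the Index}

Consider a scenario whose variables are arranged in $s$ sequences. Call it \emph{uniform} if the relation from an earlier to a later variable of the $i$th sequence is always the same, say $\sigma_i$, and the relation from a variable of the $i$th sequence to one of the $j$th is always the same, say $\alpha_{ij}$. An \emph{$s$-pattern} is a consistent uniform scenario on $s$ sequences of length three, in which all constraints between middle variables are non-redundant.

\begin{proposition}\label{prop:pattern}
A calculus of index at least $s$ has an $s$-pattern. If all path-consistent scenarios of the calculus are consistent, then the converse holds, and the index is computable from the composition table.
\end{proposition}
\begin{proof}
For the first claim, apply Ramsey's theorem inside and between the parts of a large $K_s(\ell)$ in a core, and restrict.

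For the converse, take an $s$-pattern. For $i<j$, let $\beta_{ij}\ne\alpha_{ij}$ be a relation that can consistently replace the constraint between the two middle variables. Form the uniform scenario with the same relations and sequences of length $\ell$. Every triangle in it occurs in the pattern. If one constraint between sequences $i$ and $j$ is changed to $\beta_{ij}$, every new triangle occurs in the correspondingly changed pattern. All these scenarios are thus path-consistent, hence consistent, and the core contains $K_s(\ell)$.

The existence of an $s$-pattern is now a finite check for each $s$. It remains to recognise index $\infty$. Let $R$ be the Ramsey number for a monochromatic triangle with $k^4$ colours. Given an $R$-pattern, colour $i<j$ by $(\sigma_i,\sigma_j,\alpha_{ij},\beta_{ij})$. A monochromatic triangle yields a $3$-pattern in which $\sigma_i$, $\alpha_{ij}$ and $\beta_{ij}$ do not depend on the indices. The same argument about triangles then allows any number of sequences. So the index is either less than $R$ or infinite.
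\end{proof}

\subsection{The Error Term Can Be Superlinear}

\begin{proposition}\label{prop:sharp}
For every finite $r\ge1$ there is a calculus of index $r$ with $\core(n)\ge t_r(n)+\Omega(n\log n/\log\log n)$ for infinitely many $n$.
\end{proposition}
\begin{proof}
Let $d\ge2$. For a word in $\{0,\dots,d-1\}^d$, let $X$ be its value in base $d$ and $Y$ the value of its reverse. Represent it by the square $[X+\frac13,X+\frac23]\times[Y+\frac13,Y+\frac23]$. A \emph{line} is a set of $d$ words that agree outside one position. Fixing the digits before that position confines $X$ to an interval, and fixing those after it confines $Y$ to an interval. So each line has a rectangle with integer corners whose interior contains exactly the squares of its words.

Let $C_d$ consist of these $d^d$ squares and $d^d$ rectangles. Say that one member is \emph{inside} another if it lies in its interior. Two lines share at most one word. So the only inside pairs are the $d^{d+1}$ incidences between words and lines, and no two members are both inside two others.

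A \emph{configuration} has $r$ layers, each a copy of $C_d$, and a set of marked pairs. Any pair from different layers may be marked, and so may any inside pair within a layer. Let $U$ contain one translate of every configuration, for every $d$, placed far apart. For distinct elements, the basic relation records their layers, whether they are marked, and their RA relation if they are in the same layer.

Take an unmarked configuration, with $n=2rd^d$ elements. Each permitted mark can be added alone, so $\core(n)\ge t_r(n)+nd/2$. This is the stated bound, and it shows that the index is at least $r$.

Suppose there were an $(r+1)$-pattern. As in the proof of Lemma~\ref{lem:frame}, none of its relations $\sigma_i,\alpha_{ij}$ is $\beq$. Each $\sigma_i$ therefore confines its sequence to one layer, and two sequences share a layer. Take an assignment that violates only the constraint between their middle variables. Let $a_{-1},a_0,a_1$ and $b_{-1},b_0,b_1$ be their values, and $\alpha$ the relation between all pairs $a_u,b_v$ other than $a_0,b_0$.

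Each coordinate of $a_0$ lies between the corresponding coordinates of $a_{-1}$ and $a_1$. Hence $a_0$ has the same RA relation to $b_0$ as they do. The relation from $a_0$ to $b_0$ can then differ from $\alpha$ only by a mark, so $\alpha$ is an inside relation or the converse of one. But then $a_{-1},a_1$ are both inside $b_{-1},b_1$, or the reverse, which is impossible. By Proposition~\ref{prop:pattern} the index is $r$.
\end{proof}

\subsection{Refinements of RCC8 on Discs}

A calculus on a set of regions \emph{refines} RCC8 if each of its basic relations is contained in a basic RCC8 relation. It may, for example, also compare sizes, directions or bounding boxes.

\begin{cor}\label{cor:discs}
Every qualitative calculus on the closed discs of the plane that refines RCC8 has index at least $2$, and hence $\core(n)\ge\lfloor n^2/4\rfloor$ for all $n$.
\end{cor}
\begin{proof}
The $2d^3$ points of $\{1,\dots,d\}\times\{1,\dots,2d^2\}$ and the $d^3$ lines $y=ux+v$, with integers $1\le u\le d$ and $1\le v\le d^2$, have $d^4$ incidences. Replace each point by the unit disc around it. Replace each line by the half-plane of points below it at distance at least $1$. Incidence becomes external contact, the RCC8 relation $\bec$. Inversion in a point outside all these sets gives two families $A,B$ of discs, $3d^3$ in total, with $d^4$ pairs of $A\times B$ in the relation $\bec$. These pairs contain no $K_2(2)$.

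Suppose the index is $1$, and run Algorithm~\ref{alg} on $A,B$. It cannot abort, so every pair is served in some iteration. Fix an iteration and one of the $O(1)$ choices of the variables $a_u,b_u\in F$, $u\ne0$. The pairs of $A'\times B'$ framed by this choice form a product set, and by Lemma~\ref{lem:frame} they all have the same basic relation. If it is contained in $\bec$, one factor has at most one element. So the iteration serves $O(|A'|+|B'|)$ pairs in $\bec$. Lemma~\ref{lem:cover} now gives $d^4\le d^{3+o(1)}$, which is false for large $d$.
\end{proof}

\section{Conclusion}

For every binary qualitative calculus, a single index determines, up to an additive $n^{1+o(1)}$, the worst-case number of constraints in a consistent scenario that are non-redundant, that must be stored, and that must be evaluated. Table~\ref{tab} collects the values found above.

\begin{table}[htb]
\centering
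\begin{tabular}{l|c|c}
Calculus & Index & $\prim(n)$\\\hline
PA, IA, CRA, RA & $1$ & $O(n)$\\
Points and lines (Example~\ref{ex:lines}) & $2$ & $n^2/4+O(n)$\\
Refinements of RCC8 on discs & $\ge2$ & $\ge\lfloor n^2/4\rfloor$\\
RCC5, RCC8 & $\infty$ & $n(n-1)/2$
\end{tabular}
\caption{The index of some calculi.}\label{tab}
\end{table}

Two questions remain open. We do not know whether the error term is always $n(\log n)^{O(1)}$; Proposition~\ref{prop:sharp} shows only that it can be superlinear. We also do not know whether the bound on tests can be attained in polynomial time, since Algorithm~\ref{alg} and Lemma~\ref{lem:split} solve optimisation problems exactly.

\begin{thebibliography}{99}

\bibitem{Alekseev93} V.~E. Alekseev. On the entropy values of hereditary classes of graphs. \emph{Discrete Mathematics and Applications}, 3:191--199, 1993.

\bibitem{Atminas17} A.~Atminas. Classes of graphs without star forests and related graphs. arXiv:1711.01483, 2017.

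\bibitem{Basit21} A.~Basit, A.~Chernikov, S.~Starchenko, T.~Tao, and C.-M. Tran. Zarankiewicz's problem for semilinear hypergraphs. \emph{Forum of Mathematics, Sigma}, 9:e59, 2021.

\bibitem{Bessiere20} C.~Bessiere, C.~Carbonnel, and G.~Katsirelos. Chain length and CSPs learnable with few queries. In \emph{AAAI}, 2020.

\bibitem{BollobasT97} B.~Bollob\'as and A.~Thomason. Hereditary and monotone properties of graphs. In \emph{The Mathematics of Paul Erd\H{o}s II}. Springer, 1997.

\bibitem{Chazelle90} B.~Chazelle. Lower bounds for orthogonal range searching: I. The reporting case. \emph{Journal of the ACM}, 37:200--212, 1990.

\bibitem{ConlonF13} D.~Conlon and J.~Fox. Graph removal lemmas. In \emph{Surveys in Combinatorics 2013}. Cambridge University Press, 2013.

\bibitem{Dylla17} F.~Dylla et al. A survey of qualitative spatial and temporal calculi: algebraic and computational properties. \emph{ACM Computing Surveys}, 50, 2017.

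\bibitem{EgenhoferS93} M.~J. Egenhofer and J.~Sharma. Assessing the consistency of complete and incomplete topological information. \emph{Geographical Systems}, 1:47--68, 1993.

\bibitem{ErdosS70} P.~Erd\H{o}s and M.~Simonovits. Some extremal problems in graph theory. In \emph{Combinatorial Theory and Its Applications I}. North-Holland, 1970.

\bibitem{ErdosS46} P.~Erd\H{o}s and A.~H. Stone. On the structure of linear graphs. \emph{Bulletin of the American Mathematical Society}, 52:1087--1091, 1946.

\bibitem{Furedi15} Z.~F\"uredi. A proof of the stability of extremal graphs, Simonovits' stability from Szemer\'edi's regularity. \emph{Journal of Combinatorial Theory, Series B}, 115:66--71, 2015.

\bibitem{GoldmanK95} S.~A. Goldman and M.~J. Kearns. On the complexity of teaching. \emph{Journal of Computer and System Sciences}, 50:20--31, 1995.

\bibitem{Kane17} D.~M. Kane, S.~Lovett, S.~Moran, and J.~Zhang. Active classification with comparison queries. In \emph{FOCS}, 2017.

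\bibitem{Lagerkvist26} V.~Lagerkvist, J.~Groven, and L.~Eriksson. Towards single exponential time for temporal and spatial reasoning: a study via redundancy and dynamic programming. arXiv:2605.21267, 2026.

\bibitem{Li15} S.~Li, Z.~Long, W.~Liu, M.~Duckham, and A.~Both. On redundant topological constraints. \emph{Artificial Intelligence}, 225:51--76, 2015. arXiv:1403.0613.

\bibitem{LigozatR04} G.~Ligozat and J.~Renz. What is a qualitative calculus? A general framework. In \emph{PRICAI}, 2004.

\bibitem{Mande25} N.~S. Mande, S.~Sanyal, and V.~Zamaraev. Complexity of learning matchings and half graphs via edge queries. arXiv:2507.03151, 2025.

\bibitem{Simon13} P.~Simon. Distal and non-distal NIP theories. \emph{Annals of Pure and Applied Logic}, 164:294--318, 2013.

\bibitem{Sioutis15} M.~Sioutis, S.~Li, and J.-F. Condotta. Efficiently characterizing non-redundant constraints in large real world qualitative spatial networks. In \emph{IJCAI}, 2015.

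\bibitem{Wallgrun12} J.~O. Wallgr\"un. Exploiting qualitative spatial reasoning for topological adjustment of spatial data. In \emph{ACM SIGSPATIAL GIS}, 2012.

\end{thebibliography}
\end{document}
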